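\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{\normalfont\textsc{Algorithm}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{When do prox-linear and sequential convex programming methods avoid saddle points?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the damped prox-linear method for minimizing $g+\phi\circ F$, where $g$ and $\phi$ are closed convex functions and $F$ has a locally Lipschitz second derivative. Regularized sequential convex programming is a special case. For each regularization parameter and all but countably many step sizes, the starting points that lead to a regular strict saddle point form a null set. Regularity extends strict complementarity and linear independence of the active gradients. For semialgebraic data only finitely many step sizes are excluded. In that case, after almost every joint linear perturbation of $g$ and constant perturbation of $F$, a convergent run from almost any point ends at a strict local minimizer, again apart from finitely many step sizes. Two examples mark the limits of these results. Any prescribed countable set of step sizes can fail on a single problem with $F$ of class $C^\infty$. If $F$ is not perturbed, an active strict saddle of a semialgebraic problem can attract an open set for every step size in $(0,1]$ and every small linear perturbation of the objective. This answers a question of Davis and Drusvyatskiy.

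\vskip 0.1cm
\noindent\textbf{Keywords: }{Prox-linear method $\cdot$ sequential convex programming $\cdot$ composite function $\cdot$ strict saddle point $\cdot$ global convergence.}
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{eq:P}
\min\left\{f(x):=g(x)+\phi(F(x)) ~|~ x\in\R^n\right\}, \tag{P}
\end{equation}
where $g$ and $\phi$ are convex and may take the value $+\infty$, and $F:\R^n\to\R^m$ is smooth. A convex constraint $x\in\Omega$ is included by adding the indicator function $\delta_\Omega$ to $g$.

If $\phi$ is a norm, \eqref{eq:P} is a nonlinear fitting problem or an exact penalty problem. If $\phi=\delta_{\{0\}}$, it is the nonlinear program of minimizing $g$ subject to $F(x)=0$. A standard approach keeps the convex data and linearizes $F$. Given $x$ and $\rho>0$, one solves
\begin{equation}\label{eq:sub}
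f_\rho(x):=\min_y\Big\{\psi(y;x)+\frac{\rho}{2}\norm{y-x}^2\Big\},\quad
\psi(y;x):=g(y)+\phi\big(F(x)+F'(x)(y-x)\big),
\end{equation}
and moves toward the solution $V_\rho(x)$ with a step size $\alpha\in(0,1]$. The next point is
\begin{equation}\label{eq:T}
T_{\rho,\alpha}(x):=(1-\alpha)x+\alpha V_\rho(x).
\end{equation}
This is the damped \textit{prox-linear method}. For $\phi=\delta_{\{0\}}$ it is regularized \textit{sequential convex programming} (SCP).

Most of the global theory of such methods concerns critical points; see, e.g., \cite{BurkeFerris,Nesterov,LewisWright}. Tran Dinh and Diehl \cite{TranDiehl} proposed the framework \eqref{eq:sub}--\eqref{eq:T} as a route to the global behaviour of SCP. For full steps and under Lipschitz conditions, they showed that the limit points of a bounded run are critical. Later work gave convergence of the whole sequence for tame data \cite{BoltePauwels,Pauwels} and complexity bounds for approximate criticality \cite{DrusPaquette}. These results do not say whether the limit is a local minimizer.

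For smooth functions, randomly started gradient descent with a small step avoids strict saddle points \cite{Lee}. Davis and Drusvyatskiy \cite{DavisDrus} extended this theory to nonsmooth functions. They call a critical point an \textit{active strict saddle} if it lies on a $C^2$ manifold such that, near the point, $f$ is $C^2$ along the manifold and the subgradients off the manifold are bounded away from zero, and if the Hessian along the manifold has a negative eigenvalue. They proved that the proximal point and proximal gradient methods avoid such points from almost every start, once $\alpha$ is below an explicit threshold. For a weakly convex semialgebraic objective and almost every linear perturbation of it, only local minimizers then remain as limits.

For the prox-linear method they obtained only a local escape theorem, under an additional transversality condition \cite[Section 5]{DavisDrus}. They raised the global question and named the obstacle: no Lipschitz constant for $V_\rho$ is available from which to choose $\alpha$. Saddle points can also be avoided by adding noise during the run \cite{DavisDiazDrus,DavisDrusJiang}, but this does not decide the question for the iteration \eqref{eq:T}.

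Our aim is to decide it. We use the notion of a \textit{regular} strict saddle point (Definition \ref{def:regular}), which includes a transversality condition as in \cite{DavisDrus}. Under Assumption \ref{as:A1} below, the results are as follows.
\begin{itemize}
\item[i.] For each $\rho>0$ and all but countably many $\alpha$, regular strict saddle points are avoided from almost every start (Theorem \ref{thm:avoid}). The convex functions $g$ and $\phi$ are arbitrary. No global Lipschitz constant is needed, and $\alpha$ need not be small. For semialgebraic data the exceptional set is finite, so every sufficiently small $\alpha$ works.
\item[ii.] For semialgebraic data, consider $g(x)-v^Tx+\phi(F(x)+b)$. For almost every $(v,b)$, each $\rho$, all but finitely many $\alpha$ and almost every start, the method can converge only to a strict local minimizer (Theorem \ref{thm:generic}). This covers SCP with hard linearized constraints.
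\item[iii.] Every countable set of step sizes is exceptional for some problem in $\R^2$ with $F\in C^\infty$ (Theorem \ref{thm:steps}). In particular, outside the semialgebraic class there may be no threshold below which all step sizes work.
\item[iv.] The perturbation $b$ cannot be omitted in ii. There is a semialgebraic problem in $\R^5$ in which an active strict saddle attracts an open set, for all small $v$, all $\alpha\in(0,1]$ and all $\rho$ in a prescribed interval $[1,\rho_+]$ (Theorem \ref{thm:tilt}). Thus the guarantee of \cite{DavisDrus} under linear perturbations alone does not extend to the prox-linear method.
\end{itemize}
The positive results concern runs in which $\rho$ is eventually constant, and the full step $\alpha=1$ may be among the exceptions.

Several ingredients come from earlier work. The passage from local instability to global avoidance follows \cite{Lee,DavisDrus}. Mu\c{s}at and Boumal \cite{MusatBoumal} showed for smooth gradient descent that a generic step size can replace a Lipschitz bound, and that a line search which stabilizes is harmless. We use both ideas. Lemmas \ref{le:local} and \ref{le:generic} are versions of results in \cite{DavisDrus,DIL}; we prove them in the form needed here. The new ingredients are the two examples and Lemma \ref{le:ae}, which shows that $V_\rho$ is differentiable almost everywhere when $\phi$ is Lipschitz, although $V_\rho$ need not be locally Lipschitz.

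The following assumption is in force in all sections.
\begin{assumption}\label{as:A1}
The functions $g:\R^n\to\R\cup\{+\infty\}$ and $\phi:\R^m\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. The mapping $F$ is twice differentiable and $F''$ is locally Lipschitz.
\end{assumption}

All norms are Euclidean unless stated otherwise, and ``null'' refers to Lebesgue measure. A point $x^*$ is \textit{critical} for \eqref{eq:P}, with multiplier $\xi^*$, if
\begin{equation}\label{eq:KKT}
\xi^*\in\partial\phi(F(x^*)),\qquad p^*:=-F'(x^*)^T\xi^*\in\partial g(x^*).
\end{equation}
We write $D_\rho$ for the set of $x$ at which the optimality system of \eqref{eq:sub},
\begin{equation}\label{eq:subKKT}
\xi\in\partial\phi\big(F(x)+F'(x)(y-x)\big),\qquad \rho(x-y)-F'(x)^T\xi\in\partial g(y),
\end{equation}
has a solution $(y,\xi)$. In that case $y$ is the unique minimizer $V_\rho(x)$. We regard $V_\rho$ and $T_{\rho,\alpha}$ as mappings on $D_\rho$. If $\phi$ is finite, then $D_\rho=\R^n$.

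Two variants need no separate treatment. A smooth term of the objective that is to be linearized can be appended to $F$, with $\phi$ linear in the new component. If $g$ is strongly convex with parameter $\tau$, moving $\frac{\tau}{2}\norm{x}^2$ from $g$ into $F$ in this way turns the unregularized method into \eqref{eq:sub} with $\rho=\tau$.

The data are called \textit{semialgebraic} if the graph of $F$ and the epigraphs of $g$ and $\phi$ are semialgebraic. We use two facts from \cite{BCR}. Sets described by first-order formulas in semialgebraic data are semialgebraic. The domain of a semialgebraic mapping splits into finitely many semialgebraic $C^\infty$ manifolds, on each of which the mapping is $C^\infty$. In particular, a countable semialgebraic set is finite, and a semialgebraic set without interior points is null.

Section \ref{sec:map} establishes the properties of $V_\rho$. Section \ref{sec:alg} states the algorithm and proves the two positive theorems. Sections \ref{sec:steps} and \ref{sec:tilt} contain the examples.

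\section{The solution mapping and its properties}\label{sec:map}
We need two classical theorems. By Alexandrov's theorem \cite{EvansGariepy}, a finite convex function on an open ball has a second-order Taylor expansion at almost every point. By Stepanov's theorem \cite[3.1.9]{Federer}, a mapping $V$ on an open set is differentiable at almost every point $x$ at which $\norm{V(x+h)-V(x)}=O(\norm{h})$. The first lemma connects them through the value function $f_\rho$.

\begin{lemma}\label{le:ae}
Let $\phi$ be Lipschitz on $\R^m$ and let $\rho>0$. For every open ball $B$ there are a constant $C$ and a bounded mapping $\omega:B\to\R^n$ such that, for $x,x'\in B$,
\begin{equation}\label{eq:key}
f_\rho(x')\geq f_\rho(x)+\omega(x)^T(x'-x)+\frac{\rho}{4}\norm{V_\rho(x')-V_\rho(x)}^2-C\norm{x'-x}^2.
\end{equation}
Consequently, $V_\rho$ is continuous on $\R^n$ and differentiable almost everywhere.
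\end{lemma}

\begin{proof}
Let $(y,\xi)$ solve \eqref{eq:subKKT} at $x\in B$. The norm of $\xi$ is at most the Lipschitz constant of $\phi$. The point $y$ is the image of $x-F'(x)^T\xi/\rho$ under the proximal mapping of $g/\rho$. Hence $y$ is bounded uniformly for $x\in B$.

Put $y':=V_\rho(x')$, $h:=x'-x$, $k:=y'-y$ and $Z(x,y):=F(x)+F'(x)(y-x)$. The derivative of $Z(\cdot,y)$ at $x$ is $F''(x)[\,\cdot\,,y-x]$, which is Lipschitz in $x\in B$, uniformly for bounded $y$. Since $Z$ is affine in its second argument,
\begin{equation*}
Z(x',y')-Z(x,y)=F''(x)[h,y-x]+F'(x)k+O\big(\norm{h}^2+\norm{h}\norm{k}\big),
\end{equation*}
with a constant that does not depend on $x,x'\in B$. The subgradient inequalities given by \eqref{eq:subKKT} and the expansion of the quadratic term read
\begin{align*}
g(y')&\geq g(y)+\big(\rho(x-y)-F'(x)^T\xi\big)^Tk,\\
\phi(Z(x',y'))&\geq\phi(Z(x,y))+\xi^T\big(Z(x',y')-Z(x,y)\big),\\
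\tfrac{\rho}{2}\norm{y'-x'}^2&=\tfrac{\rho}{2}\norm{y-x}^2+\rho(y-x)^T(k-h)+\tfrac{\rho}{2}\norm{k-h}^2.
\end{align*}
When we add them, the first-order terms in $k$ cancel. Define $\omega(x)$ by
$\omega(x)^Th:=\xi^TF''(x)[h,y-x]-\rho(y-x)^Th$. Then
\begin{equation*}
f_\rho(x')\geq f_\rho(x)+\omega(x)^Th+\frac{\rho}{2}\norm{k-h}^2-C_1\big(\norm{h}^2+\norm{h}\norm{k}\big),
\end{equation*}
and Young's inequality gives \eqref{eq:key}.

Adding \eqref{eq:key} to the same inequality with $x$ and $x'$ exchanged yields $\norm{k}^2=O(\norm{h})$, so $V_\rho$ is continuous. Moreover, \eqref{eq:key} shows that $f_\rho+C\norm{\cdot}^2$ has a supporting affine function at every point of $B$. It is therefore convex on $B$. Let $x$ be a point at which $f_\rho$ has a second-order expansion. Then \eqref{eq:key} forces $\omega(x)=\nabla f_\rho(x)$, and hence
\begin{equation*}
\frac{\rho}{4}\norm{V_\rho(x+h)-V_\rho(x)}^2\leq f_\rho(x+h)-f_\rho(x)-\nabla f_\rho(x)^Th+C\norm{h}^2=O(\norm{h}^2).
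\end{equation*}
The theorems of Alexandrov and Stepanov finish the proof.
\end{proof}

We now return to a general $\phi$.

\begin{lemma}\label{le:null}
For each $\rho>0$ there is a countable set $\mathcal{E}_\rho\subset(0,1]$ such that, for $\alpha\in(0,1]\setminus\mathcal{E}_\rho$, the preimage under $T_{\rho,\alpha}$ of every null set is null. If the data are semialgebraic, $\mathcal{E}_\rho$ can be taken finite.
\end{lemma}

\begin{proof}
Suppose first that $\phi$ is Lipschitz. Let $N_\alpha$ be the Borel set of points at which $V_\rho$ is differentiable and
\begin{equation}\label{eq:det}
\det\big((1-\alpha)I+\alpha V_\rho'(x)\big)=0.
\end{equation}
The left-hand side is a polynomial in $\alpha$ of degree at most $n$, equal to $1$ at $\alpha=0$. Thus each $x$ belongs to at most $n$ of the sets $N_\alpha$. For any ball $B$, every finite sum of the measures of the sets $N_\alpha\cap B$ is then at most $n$ times the measure of $B$. It follows that the set $\mathcal{E}_\rho$ of those $\alpha$ for which $N_\alpha$ is not null is countable.

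Let $\alpha\notin\mathcal{E}_\rho$ and $T:=T_{\rho,\alpha}$. By Lemma \ref{le:ae}, $T$ has an invertible derivative almost everywhere. Each point where this holds belongs, for some integer $j\geq1$, to
\begin{equation*}
X_j:=\big\{x ~|~ \norm{T(x')-T(x)}\geq\norm{x'-x}/j \text{ whenever } \norm{x'-x}\leq 1/j\big\}.
\end{equation*}
Split $X_j$ into countably many sets of diameter at most $1/j$. On each of them $T$ is injective with a Lipschitz inverse, and such an inverse maps null sets to null sets. This proves the claim for Lipschitz $\phi$.

For general $\phi$, put $\phi_j(z):=\inf_{z'}\{\phi(z')+j\norm{z-z'}\}$. This function is finite, convex and Lipschitz for all large integers $j$. If $\xi\in\partial\phi(z)$ and $\norm{\xi}\leq j$, then $\xi\in\partial\phi_j(z)$. So at each $x\in D_\rho$ the mapping $V_\rho$ agrees with the solution mapping for $\phi_j$, provided $j$ is large. We may therefore take the union of the exceptional sets of the functions $\phi_j$.

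Finally, let the data be semialgebraic. Then $V_\rho$ is semialgebraic, so it is smooth on an open semialgebraic set $O\subset D_\rho$ with $D_\rho\setminus O$ null. Define $N_\alpha\subset O$ by \eqref{eq:det} and repeat the first two paragraphs. Now $\mathcal{E}_\rho$ is the set of $\alpha$ for which $N_\alpha$ has an interior point. This set is semialgebraic and countable, hence finite.
\end{proof}

Next we describe $V_\rho$ near a critical point. Let $\Pi_g:=(I+\partial g)^{-1}$ and $\Pi_\phi:=(I+\partial\phi)^{-1}$ be the proximal mappings. They are nonexpansive gradients of convex functions, so their derivatives are symmetric with eigenvalues in $[0,1]$. The mapping $a\mapsto(\Pi_g(a),a-\Pi_g(a))$ is a bijection from $\R^n$ onto the graph of $\partial g$, and likewise for $\phi$; see \cite{RockWets}.

\begin{definition}\label{def:regular}
Let $(x^*,\xi^*)$ satisfy \eqref{eq:KKT}. Put $J:=F'(x^*)$, $a^*:=x^*+p^*$ and $c^*:=F(x^*)+\xi^*$. The pair is \textit{regular} if $\Pi_g$ is $C^1$ near $a^*$, $\Pi_\phi$ is $C^1$ near $c^*$, and the matrices $P:=\Pi_g'(a^*)$ and $Q:=\Pi_\phi'(c^*)$ satisfy
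\begin{equation}\label{eq:trans}
J(\range P)+\range Q=\R^m.
\end{equation}
With $\dagger$ denoting the pseudoinverse, set
\begin{gather*}
\mathcal{C}:=\{d\in\range P ~|~ Jd\in\range Q\},\qquad W:=\sum_{i=1}^m\xi_i^*\nabla^2F_i(x^*),\\
H:=P^\dagger(I-P)+J^TQ^\dagger(I-Q)J.
\end{gather*}
We call $x^*$ a \textit{regular strict saddle point} if it belongs to a regular pair and $d^T(H+W)d<0$ for some $d\in\mathcal{C}$.
\end{definition}

The matrix $H$ is positive semidefinite and carries the curvature of $g$ and $\phi$. For a smooth nonlinear program, regularity means strict complementarity together with linear independence of the active gradients. The saddle condition then says that the Hessian of the Lagrangian has a negative direction in the tangent space. When $g$ and $\phi$ have $C^2$ active manifolds, as in \cite{DavisDrus}, the ranges of $P$ and $Q$ are their tangent spaces and \eqref{eq:trans} is the transversality condition used there.

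\begin{lemma}\label{le:local}
Let $x^*$ be a regular strict saddle point, $\rho>0$ and $\alpha\in(0,1]$. There is a compact neighbourhood $B\subset D_\rho$ of $x^*$ such that the points whose whole orbit under $T_{\rho,\alpha}$ lies in $B$ form a null set.
\end{lemma}

\begin{proof}
With $y=\Pi_g(a)$ and $\xi=c-\Pi_\phi(c)$, system \eqref{eq:subKKT} becomes
\begin{align*}
a-\Pi_g(a)+F'(x)^T(c-\Pi_\phi(c))+\rho(\Pi_g(a)-x)&=0,\\
F(x)+F'(x)(\Pi_g(a)-x)-\Pi_\phi(c)&=0.
\end{align*}
These equations are $C^1$ near the solution $(a^*,c^*,x^*)$. Their linearization there is
\begin{equation}\label{eq:lin}
(I-P)\dot a+J^T(I-Q)\dot c+\rho P\dot a=(\rho I-W)\dot x,\qquad JP\dot a=Q\dot c.
\end{equation}
Thus $\dot y:=P\dot a$ belongs to $\mathcal{C}$. Multiplying the first equation by $d\in\mathcal{C}$ gives
\begin{equation}\label{eq:red}
d^T(H+\rho I)\dot y=d^T(\rho I-W)\dot x,\qquad\forall d\in\mathcal{C}.
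\end{equation}
If $\dot x=0$, then $\dot y=0$. Hence $\dot a\in\ker P$, $\dot c\in\ker Q$ and $J^T\dot c=-\dot a$. So $\dot c$ is orthogonal to the left-hand side of \eqref{eq:trans}, and $\dot c=0$, $\dot a=0$. By the implicit function theorem, $V_\rho$ is defined and $C^1$ near its fixed point $x^*$.

By \eqref{eq:red}, $V_\rho'(x^*)$ maps $\mathcal{C}$ into itself and acts there as $I-(H+\rho I)_{\mathcal{C}}^{-1}(H+W)_{\mathcal{C}}$, where the subscript denotes compression to $\mathcal{C}$. The first compression is positive definite and the second has a negative direction. So $V_\rho'(x^*)$ has an eigenvalue larger than $1$, and so has $M:=T_{\rho,\alpha}'(x^*)$.

Write $\R^n=X^u\oplus X^c$ for the invariant subspaces of $M$ that belong to the eigenvalues of modulus $>1$ and $\leq1$. For small $\varepsilon>0$ choose norms on them with $|Mh^u|\geq(1+4\varepsilon)|h^u|$ and $|Mh^c|\leq(1+\varepsilon)|h^c|$, and put $|h|:=\max\{|h^u|,|h^c|\}$. Let $B$ be a closed ball around $x^*$ on which $T_{\rho,\alpha}-M$ is $\varepsilon$-Lipschitz in this norm. If the difference $h$ of two points of $B$ satisfies $|h^u|\geq|h^c|$, the difference $h_+$ of their images satisfies
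\begin{equation*}
|h_+^u|\geq(1+3\varepsilon)|h^u|\geq|h_+^c|.
\end{equation*}
By induction, two orbits that start with a nonzero difference in $X^u$ cannot both stay in $B$. The set of points whose orbit stays in $B$ is closed and meets each translate of $X^u\neq\{0\}$ at most once. It is null by Fubini's theorem.
\end{proof}

\begin{lemma}\label{le:min}
If $(x^*,\xi^*)$ is regular and $d^T(H+W)d>0$ for all nonzero $d\in\mathcal{C}$, then $x^*$ is a strict local minimizer of $f$.
\end{lemma}

\begin{proof}
For $t>0$ let $g_t(y):=\min_x\{g(x)+\frac{1}{2t}\norm{x-y}^2\}$, and define $\phi_t$ in the same way. The gradient of $g_t$ at $\Pi_g(a)+t(a-\Pi_g(a))$ is $a-\Pi_g(a)$. By the inverse function theorem, $g_t$ is $C^2$ near $x^*+tp^*$, with Hessian $P_t:=(I-P)(P+t(I-P))^{-1}$ at that point. The same holds for $\phi_t$ at $F(x^*)+t\xi^*$, with the corresponding matrix $Q_t$. The function
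\begin{equation*}
x\mapsto g_t(x+tp^*)+\phi_t(F(x)+t\xi^*)-\frac{t}{2}\big(\norm{p^*}^2+\norm{\xi^*}^2\big)
\end{equation*}
lies below $f$ and equals $f$ at $x^*$. Its gradient there is zero and its Hessian is $W_t:=W+P_t+J^TQ_tJ$. It suffices to show that $W_t$ is positive definite for some $t$.

The matrices $W_t$ increase as $t$ decreases. If none were positive definite, compactness would give a unit vector $d$ with $d^TW_td\leq0$ for all $t>0$. Since $P_t=I/t$ on $\ker P$ and $Q_t=I/t$ on $\ker Q$, this forces $d\in\mathcal{C}$. Letting $t\to0$ then gives $d^T(H+W)d\leq0$, a contradiction.
\end{proof}

\section{The algorithm and its global behaviour}\label{sec:alg}
We allow the regularization parameter to be adapted during the run.

\noindent\rule[1pt]{\textwidth}{1.0pt}
\begin{algorithm}\label{alg:A1}~\\
\noindent{\bf Initialization:} Take $x^0\in\R^n$, a step size $\alpha\in(0,1]$ and a countable set $\mathcal{R}\subset(0,\infty)$.\\
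\noindent{\bf Iteration $k=0,1,\dots$:}
\begin{itemize}
\item[]\textit{Step 1}: Select $\rho_k\in\mathcal{R}$ and solve \eqref{eq:sub} with $x=x^k$ and $\rho=\rho_k$.
\item[]\textit{Step 2}: Put $d^k:=V_{\rho_k}(x^k)-x^k$ and $x^{k+1}:=x^k+\alpha d^k$.
\end{itemize}
\end{algorithm}
\noindent\rule[1pt]{\textwidth}{1.0pt}

A \textit{run} is an infinite sequence produced in this way, with $x^k\in D_{\rho_k}$ for all $k$. The selection in Step 1 may depend on the history in any manner. Besides the constant rule $\rho_k\equiv\rho$, we consider the following \textit{doubling rule} for finite $\phi$ and $x^0\in\dom g$. Given $\rho_{-1}>0$, let $\rho_k$ be the first $\rho$ among $\rho_{k-1},2\rho_{k-1},4\rho_{k-1},\dots$ for which
\begin{equation}\label{eq:test}
f(T_{\rho,\alpha}(x^k))\leq f(x^k)-\frac{\alpha\rho}{2}\norm{V_\rho(x^k)-x^k}^2.
\end{equation}

\begin{theorem}\label{thm:avoid}
Let Assumption \ref{as:A1} hold and let $\mathcal{R}$ be countable. There is a countable set $\mathcal{E}\subset(0,1]$ with the following property. For each $\alpha\in(0,1]\setminus\mathcal{E}$ there is a null set $N\subset\R^n$ such that no run with $x^0\notin N$ and eventually constant $\rho_k$ converges to a regular strict saddle point. If the data are semialgebraic and $\mathcal{R}$ is finite, then $\mathcal{E}$ can be taken finite.
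\end{theorem}

\begin{proof}
Let $\mathcal{E}$ be the union of the sets $\mathcal{E}_\rho$, $\rho\in\mathcal{R}$, from Lemma \ref{le:null}, and fix $\alpha\notin\mathcal{E}$. For each $\rho\in\mathcal{R}$, the interiors of countably many of the neighbourhoods from Lemma \ref{le:local} cover all regular strict saddle points. Let $N_0$ be the union of the associated null sets, taken over all $\rho\in\mathcal{R}$.

Consider a run that converges to a regular strict saddle point and has $\rho_k=\rho$ for large $k$. From some index on it stays in one of the chosen neighbourhoods for this $\rho$, so $x^k\in N_0$ for some $k\geq1$. Hence
\begin{equation*}
x^0\in T_{\rho_0,\alpha}^{-1}\big(\cdots T_{\rho_{k-1},\alpha}^{-1}(N_0)\cdots\big).
\end{equation*}
This set is null by Lemma \ref{le:null}. There are only countably many finite sequences $(\rho_0,\dots,\rho_{k-1})$ in $\mathcal{R}$, and we let $N$ be the union over all of them.
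\end{proof}

In particular, a step size drawn once from a continuous distribution is admissible with probability one. To pass from avoidance to minimization, we consider the family
\begin{equation}\label{eq:Pvb}
\min_x\left\{g(x)-v^Tx+\phi(F(x)+b)\right\},\qquad (v,b)\in\R^n\times\R^m. \tag{$\textrm{P}_{v,b}$}
\end{equation}
Each member is of the form \eqref{eq:P}, with data $g-v^T(\cdot)$, $\phi$ and $F+b$.

\begin{lemma}\label{le:generic}
Let the data be semialgebraic. For almost every $(v,b)$ the following hold.
\begin{itemize}
\item[a)] Problem \eqref{eq:Pvb} has finitely many critical points. Each is a strict local minimizer or a regular strict saddle point.
\item[b)] The limit of any convergent run for \eqref{eq:Pvb} with bounded $\rho_k$ is critical.
\end{itemize}
\end{lemma}

\begin{proof}
a) Define a locally Lipschitz semialgebraic mapping of $\R^{n+m}$ into itself by
\begin{equation*}
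\Theta(a,c):=\Big(a-\Pi_g(a)+F'(\Pi_g(a))^T\big(c-\Pi_\phi(c)\big),~\Pi_\phi(c)-F(\Pi_g(a))\Big).
\end{equation*}
The critical pairs of \eqref{eq:Pvb} are exactly the pairs $(\Pi_g(a),c-\Pi_\phi(c))$ with $\Theta(a,c)=(v,b)$. Both proximal mappings are smooth when $(a,c)$ lies in a certain open set $O$ with null complement. The image of this complement under $\Theta$ is null. By Sard's theorem, so is the set of critical values of $\Theta$ on $O$. Take $(v,b)$ outside both sets. Then $\Theta^{-1}(v,b)$ is discrete and semialgebraic, hence finite.

At each of its points, in the notation of Definition \ref{def:regular}, the derivative
\begin{equation*}
(\dot a,\dot c)\mapsto\big((I-P)\dot a+WP\dot a+J^T(I-Q)\dot c,~Q\dot c-JP\dot a\big)
\end{equation*}
is invertible. Surjectivity of the second component gives \eqref{eq:trans}, so the pair is regular. Suppose that $d\in\mathcal{C}$ and that $(H+W)d$ belongs to $\mathcal{C}^\perp=\ker P+J^T\ker Q$. Write $(H+W)d=-n_1-J^Tn_2$ with $n_1\in\ker P$ and $n_2\in\ker Q$. Then $\dot a:=P^\dagger d+n_1$ and $\dot c:=Q^\dagger Jd+n_2$ lie in the kernel of the derivative, so $d=P\dot a=0$. Thus $H+W$ is nondegenerate on $\mathcal{C}$. Either it has a negative direction there, or Lemma \ref{le:min} applies.

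b) Split the closures of $\dom g$ and $\dom\phi$ into finitely many smooth manifolds $M_i$ and $M_j'$, with $F$ smooth on each $M_i$. By Sard's theorem, almost every $b$ is a regular value of $(x,z)\mapsto z-F(x)$ on every product $M_i\times M_j'$. Fix such a $b$.

Let $x^k\to x^*$. Then $d^k\to0$, and therefore
\begin{equation*}
y^k:=x^k+d^k\to x^*,\qquad z^k:=F(x^k)+b+F'(x^k)d^k\to z^*:=F(x^*)+b.
\end{equation*}
By \eqref{eq:subKKT} there are $\xi^k\in\partial\phi(z^k)$ with $v-\rho_kd^k-F'(x^k)^T\xi^k\in\partial g(y^k)$. If $\{\xi^k\}$ has a bounded subsequence, then $x^*$ is critical, because subdifferentials have closed graphs.

Otherwise, $\norm{\xi^k}\to\infty$ and a subsequence of $\xi^k/\norm{\xi^k}$ tends to a unit vector $\bar\xi$. Divide the two subgradient inequalities by $\norm{\xi^k}$ and use that $\phi(z^k)$ and $g(y^k)$ are bounded below. In the limit,
\begin{equation*}
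\bar\xi^T(z-z^*)\leq0\quad\forall z\in\dom\phi,\qquad \bar\xi^TF'(x^*)(x-x^*)\geq0\quad\forall x\in\dom g.
\end{equation*}
These inequalities extend to the closures. So $\bar\xi$ is normal to the manifold $M_j'$ containing $z^*$, and $F'(x^*)^T\bar\xi$ is normal to the manifold $M_i$ containing $x^*$. Then $b=z^*-F(x^*)$ is a critical value, contrary to its choice.
\end{proof}

\begin{theorem}\label{thm:generic}
Let Assumption \ref{as:A1} hold with semialgebraic data. For almost every $(v,b)$, Algorithm \ref{alg:A1} applied to \eqref{eq:Pvb} behaves as follows.
\begin{itemize}
\item[a)] Let $\rho_k\equiv\rho$ for any $\rho>0$. For all but finitely many $\alpha\in(0,1]$ and almost every $x^0$, if the run exists and converges, then its limit is a strict local minimizer.
\item[b)] Let $\phi$ be finite and use the doubling rule with any $\rho_{-1}>0$. The run exists for every $x^0\in\dom g$. For all but countably many $\alpha\in(0,1]$ and almost every $x^0\in\dom g$, it is either unbounded or converges to a strict local minimizer.
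\end{itemize}
\end{theorem}

\begin{proof}
Fix $(v,b)$ as in Lemma \ref{le:generic} and absorb it into $g$ and $F$. Part a) follows from that lemma and Theorem \ref{thm:avoid} with $\mathcal{R}=\{\rho\}$.

For b), let $\norm{x}\leq r$, $f(x)\leq f(x^0)$, $\rho\geq\rho_{-1}$ and $d:=V_\rho(x)-x$. Strong convexity of \eqref{eq:sub} gives $\psi(x+d;x)\leq f(x)-\rho\norm{d}^2$. Since $g$ and $\phi$ have affine minorants, this bounds $\norm{d}$ uniformly over all such $x$ and $\rho$. The function $\phi$ and the mapping $F'$ are Lipschitz on bounded sets. Hence there is $L=L(r)$ such that
\begin{equation*}
f(x+\alpha d)\leq\psi(x+\alpha d;x)+\frac{L\alpha^2}{2}\norm{d}^2\leq f(x)-\alpha\rho\norm{d}^2+\frac{L\alpha^2}{2}\norm{d}^2,
\end{equation*}
where the second step uses the convexity of $\psi(\cdot;x)$. So \eqref{eq:test} holds whenever $\rho\geq L$, and the run exists.

If the run is bounded, the same estimate shows that $\rho_k$ is eventually constant. Also $f(x^k)$ is bounded below, so summing \eqref{eq:test} gives $d^k\to0$. The multipliers in \eqref{eq:subKKT} are bounded because $\phi$ is finite. Every limit point is therefore critical, and there are finitely many of them. A bounded sequence with finitely many limit points and steps tending to zero converges; compare \cite[Theorem 3.1]{TranDiehl}. It remains to apply Lemma \ref{le:generic}a) and Theorem \ref{thm:avoid} with $\mathcal{R}=\{2^i\rho_{-1}~|~i\geq0\}$.
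\end{proof}

The run in b) is bounded whenever the objective has bounded level sets. If $\dom g$ has no interior, the theorem can be applied within its affine hull.

\section{Exceptional step sizes}\label{sec:steps}
One might expect that the set $\mathcal{E}$ disappears when $\rho$ is large compared with the Lipschitz constants and $\alpha$ is small. The next theorem shows that it does not.

\begin{theorem}\label{thm:steps}
Let $\mathcal{A}\subset(0,1]$ be countable and $\delta>0$. Let $\Omega$ be the closed unit disc, $g(s,u):=|s|+\delta_\Omega(s,u)$ and $\phi(z):=z_1+|z_2|$. There is a $C^\infty$ mapping $F:\R^2\to\R^2$, whose Jacobian is $\delta$-Lipschitz on $\Omega$, such that:
\begin{itemize}
\item[a)] the origin is a regular strict saddle point of \eqref{eq:P};
\item[b)] for every $\alpha\in\mathcal{A}$ there is a nonempty open subset of $\Omega$ from which all runs with $\rho_k\in(0,1]$ converge to the origin.
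\end{itemize}
If $\mathcal{A}$ is a finite set of rationals, $F$ can instead be chosen semialgebraic and $C^3$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon\leq1/4$ and enumerate $\mathcal{A}=\{\alpha_1,\alpha_2,\dots\}$. Choose disjoint open intervals in $(1/4,1/2)$, one for each $j$. Let $E_j$ be a smooth function, compactly supported in the $j$-th interval, that equals a positive multiple of $s^{1-1/\alpha_j}$ on an open subinterval $I_j$. Scale it so that its $C^{j+2}$ norm is at most $2^{-j}\varepsilon$. Then $E:=\sum_{j\geq1}E_j$ is smooth, with $C^2$ norm at most $\varepsilon$. Let $E_0$ be smooth, supported in $(-1/4,1/4)$, equal to a positive constant near $0$, and of $C^2$ norm at most $\varepsilon$. Define
\begin{equation*}
F(s,u):=\Big(-\frac{\varepsilon}{2}u^2,~E_0(s)+uE(s)\Big).
\end{equation*}
The Lipschitz bound holds if $\varepsilon$ is small.

At the origin, $F'=0$ and $\xi^*=(1,1)$. The function $\phi$ is affine near $F(0)$, so $Q=I$, and $\Pi_g(s,u)=(0,u)$ near $0$. The pair is therefore regular, $\mathcal{C}$ is the $u$-axis, and $H+W$ equals $-\varepsilon$ on $\mathcal{C}$. This proves a).

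Let $\rho\leq1$. For $x=(s,u)$ and an interior point $y=(0,y_u)$ of $\Omega$, the second condition in \eqref{eq:subKKT} with $\xi=(1,\xi_2)$ reads
\begin{equation}\label{eq:ex1}
\big|\rho s-\xi_2(E_0'(s)+uE'(s))\big|\leq1,\qquad \rho(u-y_u)+\varepsilon u=\xi_2E(s).
\end{equation}
The inequality holds whenever $|s|\leq1/2$, $|u|\leq1$ and $|\xi_2|\leq1$.

Fix $\alpha=\alpha_j$ and consider the open set
\begin{equation*}
U_j:=\big\{(s,u)~|~s\in I_j,~(\varepsilon+1/\alpha)|u|<E(s)\big\}.
\end{equation*}
For $x\in U_j$ put $y:=(0,(1-1/\alpha)u)$, which is interior to $\Omega$. Since $sE'(s)=(1-1/\alpha)E(s)$ on $I_j$, the linearization of $F_2$ at $x$ takes at $y$ the value
\begin{equation*}
uE(s)-suE'(s)-uE(s)/\alpha=0.
\end{equation*}
So every $\xi_2\in[-1,1]$ is admissible, and $\xi_2:=(\varepsilon+\rho/\alpha)u/E(s)$ satisfies \eqref{eq:ex1}. Hence $V_\rho(x)=y$ and $T_{\rho,\alpha}(x)=((1-\alpha)s,0)$.

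For $x=(s,0)$ with $0\leq s\leq1/2$ we have $V_\rho(x)=0$. Indeed, if $E(s)=0$, any admissible $\xi_2$ satisfies \eqref{eq:ex1}. If $E(s)\neq0$, then $E_0$ vanishes near $s$ and $\xi_2=0$ is admissible. Thus every run from $U_j$ has $x^k=((1-\alpha)^ks,0)$ for $k\geq1$, which proves b).

For the last assertion, use piecewise polynomial cut-off functions of class $C^3$ and impose only the bounds on the $C^2$ norms.
\end{proof}

Taking for $\mathcal{A}$ all rationals in $(0,1]$ gives one problem on which every rational step size fails. In that problem $V_\rho'$ has the eigenvalue $1-1/\alpha_j$ on $U_j$. These eigenvalues are unbounded, so $V_\rho$ is not Lipschitz on $\Omega$. The Lipschitz constant sought in \cite{DavisDrus} therefore does not exist in general.

\section{Linear perturbations alone do not suffice}\label{sec:tilt}
For the proximal point method, a generic $v$ is enough and no perturbation of $F$ is involved \cite{DavisDrus}. We now show that this is false for Algorithm \ref{alg:A1}, whatever the step size.

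We label the coordinates of $\R^5$ by $s,1,2,3,w$, and write $x=(x_s,x_u,x_w)$ with $x_u=(x_1,x_2,x_3)$. Let $\Omega$ be the closed unit ball. Identify the symmetric $5\times5$ matrices, under the Frobenius norm, with $\R^{15}$, and define the cubic mapping
\begin{equation}\label{eq:F}
F(x):=(x,~xx^T,~x_s^2x_2)\in\R^{21}.
\end{equation}

\begin{theorem}\label{thm:tilt}
Let $\rho_+\geq1$ and $\delta>0$. There are a convex, semialgebraic, $\delta$-Lipschitz function $\phi:\R^{21}\to\R$ and a neighbourhood $\mathcal{V}$ of $0\in\R^5$ such that the following hold for every $v\in\mathcal{V}$, with $g(x):=\delta_\Omega(x)-v^Tx$ and $F$ from \eqref{eq:F}.
\begin{itemize}
\item[a)] The objective of \eqref{eq:P} has an active strict saddle $x^*(v)$ in the interior of $\Omega$.
\item[b)] For every $\rho\in[1,\rho_+]$ and every $\alpha\in(0,1]$, the run with $\rho_k\equiv\rho$ converges to $x^*(v)$ from a nonempty open subset of $\Omega$.
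\end{itemize}
\end{theorem}

Since $F$ does not depend on $\delta$, the parameter $\rho$ may exceed the product of the Lipschitz constants of $\phi$ and $F'$ on $\Omega$ by any prescribed factor.

The construction uses terms that are present in the model $\psi$ but vanish in $f$. One of them stores information about the last steps in $x_w$, and another feeds it back. As a result, the step in $x_u$ is preconditioned by a nonsymmetric matrix, which can make a saddle attracting. Only steps and $x_w$ are used, so the location of the saddle need not be known. The same principle underlies delayed feedback control \cite{Pyragas}.

We begin with the linear recursion that will govern the iterates. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and put
\begin{equation*}
\kappa:=12(\rho_++1),\quad c:=\kappa e_1,\quad r:=c+e_2,\quad
G:=\begin{bmatrix}0&0&1\\0&-1&-1\\1&-1&3\end{bmatrix}.
\end{equation*}
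Since $\det G=1$ and $G_{22}<0$, the matrix $G$ has exactly two negative eigenvalues. For $\mu>0$, $\lambda\geq0$, $\nu\in\R$ and $\gamma\in[1,\rho_++1]$, define
\begin{equation*}
A:=\lambda I+\mu G^{-1},\qquad \ell:=\lambda/\gamma,\qquad \theta:=-(\nu\ell\kappa/\mu)e_3.
\end{equation*}
Because $Ge_1=e_3$, we have
\begin{equation}\label{eq:theta}
(A-\lambda I)\theta=-\nu\ell c,\qquad c^T\theta=e_2^T\theta=0.
\end{equation}
These identities will make the example insensitive to $v$. For $\sigma,\hat w\in\R$ and $p,\hat u\in\R^3$ let
\begin{equation}\label{eq:q}
\begin{aligned}
q(\sigma,p;\hat u)&:=\hat u^TA(\sigma\theta+p)-\nu\sigma c^Tp+\frac{\gamma}{2}\big(\sigma^2+\norm{\sigma\theta+p}^2\big),\\
q_0(\sigma,p;\hat u,\hat w)&:=q(\sigma,p;\hat u)+\frac12(r^Tp-\hat w)^2.
\end{aligned}
\end{equation}

\begin{lemma}\label{le:stable}
For every sufficiently small $\mu>0$ there is $\varepsilon_0\in(0,1)$ such that the following holds for all $\lambda\in[0,\varepsilon_0]$, $|\nu|\leq\varepsilon_0$, $\gamma\in[1,\rho_++1]$ and $\alpha\in(0,1]$. The function $q_0$ is strongly convex in $(\sigma,p)$. If $(\sigma,p)$ denotes its minimizer, then the linear mapping
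\begin{equation}\label{eq:M}
M(\hat u,\hat w):=\left(\frac{\hat u+\alpha p}{(1-\alpha\ell)^2},~\frac{(1-\alpha)\hat w+\alpha c^Tp}{(1-\alpha\ell)^3}\right)
\end{equation}
has spectral radius less than $1$.
\end{lemma}

\begin{proof}
Write $M=I+\alpha K$. For fixed $\mu$, strong convexity holds for $(\lambda,\nu)$ near $(0,0)$, uniformly in $\gamma$. There $K$ depends continuously on $(\lambda,\nu,\gamma,\alpha)$ and extends continuously to $\alpha=0$. If $|1+z|<1$, then $|1+\alpha z|<1$ for all $\alpha\in(0,1]$. By compactness, it thus suffices to show that for $\lambda=\nu=0$ and small $\mu$ the spectrum of $K$ lies in the disc $|1+z|<1$, for every $\gamma$.

For $\lambda=\nu=0$, the matrix $K$ does not depend on $\alpha$. With $N:=\gamma I+rr^T$,
\begin{equation*}
K(\hat u,\hat w)=(p,~c^Tp-\hat w),\qquad p=N^{-1}(r\hat w-\mu G^{-1}\hat u).
\end{equation*}
At $\mu=0$ its eigenvalues are $0,0,0$ and
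\begin{equation*}
c^TN^{-1}r-1=-\frac{\gamma+1}{\gamma+1+\kappa^2}\in(-1,0).
\end{equation*}
So one eigenvalue lies in the disc and is bounded away from $0$ for small $\mu$. To locate the other three, put $S:=N-rc^T=\gamma I+re_2^T$. Block elimination gives, for $z\neq-1$,
\begin{equation}\label{eq:char}
\det N\cdot\det(zI-K)=(1+z)\det\Big(zS+\frac{z^2}{1+z}rc^T+\mu G^{-1}\Big).
\end{equation}
Substitute $z=\mu\zeta$ and divide by $\mu^3$. As $\mu\to0$, the right-hand side tends to $\det(\zeta S+G^{-1})$, locally uniformly in $\zeta$ and uniformly in $\gamma$. The zeros of this cubic are the negative reciprocals of the eigenvalues of $GS$.

With $\beta:=1+1/\gamma\in(1,2]$ and $\kappa':=\kappa/\gamma\geq12$, we compute
\begin{equation*}
\frac1\gamma GS=\begin{bmatrix}0&0&1\\0&-\beta&-1\\1&\kappa'-\beta&3\end{bmatrix},\qquad
\det\Big(tI+\frac1\gamma GS\Big)=t^3+(3-\beta)t^2+(\kappa'-4\beta-1)t+\beta.
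\end{equation*}
All coefficients are positive, and $(3-\beta)(\kappa'-4\beta-1)\geq3>\beta$. By the Routh--Hurwitz criterion, the eigenvalues of $GS$ have positive real parts. Rouch\'e's theorem and compactness in $\gamma$ now show that, for small $\mu$, three eigenvalues of $K$ have the form $\mu\zeta$ with $\zeta$ in a fixed compact subset of the open left half-plane. They lie in the disc when $\mu$ is small.
\end{proof}

The next lemma produces the required terms in the model.

\begin{lemma}\label{le:phi}
There are constants $r_0,C,C_1>0$ such that for each $\eta\in(0,1]$ there is a convex, semialgebraic, $C_1$-Lipschitz function $\Phi_\eta:\R^{21}\to\R$ with
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_\eta\big(F(x)+F'(x)d\big)={}&|x_w+d_w-\kappa d_sd_1|+\big\|\big(\eta d_s^4,~d_s^2d_2+d_sd_w\big)\big\|\\
&+C\big(\norm{d}^2+\norm{d}^4\big)
\end{aligned}
\end{equation}
whenever $\norm{F(x)+F'(x)d}\leq r_0$.
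\end{lemma}

\begin{proof}
For $z=(y,Y,t)\in\R^{21}$ define
\begin{equation*}
D:=yy^T-Y,\qquad \pi:=\tfrac12\big(t-y_s^2y_2+y_2D_{ss}+2y_sD_{s2}\big).
\end{equation*}
At $z=F(x)+F'(x)d$, direct substitution gives $y=x+d$, $D=dd^T$ and $\pi=d_s^2d_2$. So the right-hand side of \eqref{eq:Phi} equals $\Gamma(z)+C\Lambda(z)$, where
\begin{equation*}
\Gamma(z):=|y_w-\kappa D_{s1}|+\big\|\big(\eta D_{ss}^2,~\pi+D_{sw}\big)\big\|,\qquad \Lambda(z):=\tr D+\norm{D}^2.
\end{equation*}
The function $\Gamma$ is a maximum of linear combinations of three polynomials, with coefficients in $[-1,1]$. Each combination is a polynomial in $(y,Y)$ plus a constant multiple of $t$. On the unit ball its Hessian is bounded in norm by a constant $C$ independent of $\eta$.

The polynomial $\Lambda$ depends only on $(y,Y)$, and its Hessian in these variables is $2I$ at the origin. It is therefore at least $I$ on a ball $\norm{z}\leq r_0\leq1$. On this ball, $\Gamma+C\Lambda$ is a maximum of convex functions, and it is Lipschitz with a constant $C_1$ independent of $\eta$. The function
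\begin{equation*}
\Phi_\eta(z):=\min\big\{\Gamma(z')+C\Lambda(z')+C_1\norm{z-z'}~|~\norm{z'}\leq r_0\big\}
\end{equation*}
extends it to $\R^{21}$ with the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tilt}]
\textit{Choice of the data.} For $z=(y,Y,t)$ let
\begin{equation*}
\phi(z):=\frac{\lambda}{2}Y_{ss}+\frac12\tr(AY_{uu})+\eta\Phi_\eta(z).
\end{equation*}
We choose first $\mu$ and $\varepsilon_0$ as in Lemma \ref{le:stable}, then $\lambda\in(0,\varepsilon_0]$, and then $\eta\in(0,1]$. We take them so small that $\phi$ is $\delta$-Lipschitz, $A$ is invertible with two negative eigenvalues, and $2\eta C\leq1$. For $v=(v_s,v_u,\nu)$ put
\begin{equation*}
x^*=x^*(v):=(v_s/\lambda,~A^{-1}v_u,~0).
\end{equation*}
Let $\mathcal{V}$ be the set of $v$ with $|\nu|<\min\{\eta,\varepsilon_0\}$, $\norm{x^*}<1$ and $\norm{F(x^*)}<r_0$.

By \eqref{eq:Phi} with $d=0$, the objective near $x^*$ is
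\begin{equation*}
f(x)=\frac{\lambda}{2}x_s^2+\frac12x_u^TAx_u+\eta|x_w|-v^Tx.
\end{equation*}
Since $|\nu|<\eta$, the point $x^*$ is critical, and subgradients off the hyperplane $x_w=0$ have norm at least $\eta-|\nu|$. Along this hyperplane the Hessian has two negative eigenvalues. This proves a).

\textit{The subproblem.} Fix $\rho\in[1,\rho_+]$ and $\alpha\in(0,1]$. Put $\gamma:=\rho+2\eta C$ and write $x-x^*=(s,u,w)$. For $x$ near $x^*$ and small $d=y-x$, the objective of \eqref{eq:sub} equals $\mathcal{N}(d)+\eta|\chi(d)|$ up to a term independent of $d$, where
\begin{align*}
\chi(d):={}&w+d_w-d_sc^Td_u,\\
\mathcal{N}(d):={}&\lambda sd_s+u^TAd_u-\nu(w+d_w)+\frac{\gamma}{2}\norm{d}^2+\eta C\norm{d}^4
+\eta\big\|\big(\eta d_s^4,~d_s^2d_2+d_sd_w\big)\big\|.
\end{align*}
The function $\mathcal{N}$ is smooth where $d_s\neq0$. We find a stationary point of $\mathcal{N}$ on the surface $\chi=0$ and then check that it solves \eqref{eq:sub}.

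For $s>0$ introduce coordinates $(s,\hat u,\hat w)$ for $x$ and unknowns $(\sigma,p)$ for $(d_s,d_u)$ by
\begin{equation}\label{eq:blow}
u=s\theta+s^2\hat u,\quad w=-\ell s^3\hat w,\quad d_s=s\tau,\quad d_u=d_s\theta+s^2p,\quad \tau:=-\ell+s\sigma.
\end{equation}
By \eqref{eq:theta}, on the surface $\chi=0$ we have
\begin{equation}\label{eq:dw}
d_w=s^3\omega\quad\text{with}\quad\omega:=\tau c^Tp+\ell\hat w,\qquad d_s^2d_2+d_sd_w=s^4\tau(\tau r^Tp+\ell\hat w).
\end{equation}
There $-\nu(w+d_w)=-\nu d_sc^Td_u$, so $\mathcal{N}$ contains the quadratic function
\begin{equation*}
\lambda sd_s+u^TAd_u-\nu d_sc^Td_u+\frac{\gamma}{2}\big(d_s^2+\norm{d_u}^2\big).
\end{equation*}
Again by \eqref{eq:theta}, its gradient at $(d_s,d_u)=-\ell s(1,\theta)$ is $(0,s^2A\hat u)$. The displacement from this point in \eqref{eq:blow} is $s^2(\sigma,\sigma\theta+p)$. Hence the quadratic function equals $s^4q(\sigma,p;\hat u)$ plus a term independent of $(\sigma,p)$. Up to such a term, the restriction of $\mathcal{N}$ to the surface is therefore $s^4\widehat{\mathcal{N}}$, where
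\begin{align*}
\widehat{\mathcal{N}}:={}&q(\sigma,p;\hat u)+\frac{\gamma}{2}s^2\omega^2+\eta C\big(\tau^2+\norm{\tau\theta+sp}^2+s^4\omega^2\big)^2\\
&+\eta\big\|\big(\eta\tau^4,~\tau(\tau r^Tp+\ell\hat w)\big)\big\|.
\end{align*}

Since $\ell>0$, this is a smooth function of $(\sigma,p,s,\hat u,\hat w)$ in a full neighbourhood of the origin, including $s=0$. For $s=0$ the second term vanishes, the third is constant, and the last equals
\begin{equation*}
\eta\sqrt{\eta^2\ell^8+\ell^4(r^Tp-\hat w)^2}=\eta^2\ell^4+\frac12(r^Tp-\hat w)^2+O\big((r^Tp-\hat w)^4\big).
\end{equation*}
Thus, for $s=0$, $\widehat{\mathcal{N}}$ agrees with $q_0$ up to a constant and terms of order four. By Lemma \ref{le:stable} and the implicit function theorem, $\widehat{\mathcal{N}}$ has a stationary point $(\sigma,p)$ that depends smoothly on $(s,\hat u,\hat w)$ near the origin and vanishes there. Its derivative with respect to $(\hat u,\hat w)$ at the origin is that of the minimizer of $q_0$.

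Let $d$ be the corresponding step for small $s>0$. Stationarity on the surface means that $\nabla\mathcal{N}(d)=\vartheta\nabla\chi(d)$, with
\begin{equation*}
\vartheta=\frac{\partial\mathcal{N}}{\partial d_w}(d)=-\nu+O(s).
\end{equation*}
So $|\vartheta|<\eta$ for small $s$. The directional derivative of the subproblem objective at $d$ in any direction $h$ is then
\begin{equation*}
\vartheta\nabla\chi(d)^Th+\eta|\nabla\chi(d)^Th|\geq0.
\end{equation*}
The subproblem is convex, and hence $V_\rho(x)=x+d$.

\textit{The iteration.} By \eqref{eq:blow} and \eqref{eq:dw}, the update $x\mapsto x+\alpha d$ takes the form
\begin{equation*}
s_+=(1+\alpha\tau)s,\qquad \hat u_+=\frac{\hat u+\alpha p}{(1+\alpha\tau)^2},\qquad
\hat w_+=\frac{(1-\alpha)\hat w-\alpha(\tau/\ell)c^Tp}{(1+\alpha\tau)^3}.
\end{equation*}
These formulas define a smooth mapping near the origin of $\R^5$. It fixes the origin and preserves the sign of $s$, because $\alpha\ell<1$. Its derivative at the origin is block triangular, with diagonal blocks $1-\alpha\ell$ and the mapping $M$ of \eqref{eq:M}. By Lemma \ref{le:stable}, its spectral radius is less than $1$.

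Hence the origin has arbitrarily small invariant open neighbourhoods $U$ in which every orbit converges to it. Take $U$ so small that the description of $V_\rho$ above is valid on $U\cap\{s>0\}$. The change of variables \eqref{eq:blow} is a diffeomorphism for $s>0$. It carries $U\cap\{s>0\}$ onto a nonempty open subset of $\Omega$ from which the run converges to $x^*$. This proves b).
\end{proof}

By Theorem \ref{thm:avoid}, the saddles $x^*(v)$ are not regular. So ``regular strict saddle point'' cannot be replaced there by ``active strict saddle'', even for semialgebraic data and generic $v$. By Theorem \ref{thm:generic}, convergence to saddles from a set of positive measure disappears for almost every $(v,b)$ and each $\rho$, apart from finitely many step sizes.

\end{document}
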